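# Possible causal effects with latent variables: a short proof via vertex orders

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causal effects; Latent confounders; Partial ancestral graph; Covariate adjustment; Elimination order

**Abstract.** Wang, Tao, Qin and Zhou showed that their algorithm PAGcauses, given a partial ancestral graph, returns exactly the possible causal effects that are identifiable by covariate adjustment. The hard part of their proof constructs a maximal ancestral graph (MAG) in several stages and verifies Markov equivalence one edge change at a time. We give a short proof of this theorem and of the three graphical characterizations behind it. The construction is replaced by one rule: order the vertices, and turn a circle into an arrowhead exactly when it lies at the later end of its edge. A clique condition on the order makes the result a Markov equivalent MAG, and the conditions tested by PAGcauses provide such an order through Dirac's theorem on chordal graphs. The proof also shows that a greedy test in cubic time can replace the search over block sets.

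## 1. Introduction

Observational data usually determine a causal graph only up to Markov equivalence, and equivalent graphs may disagree about the effect of a variable $X$ on a variable $Y$. Maathuis et al. [1] therefore proposed reporting the set of all possible effects, a task known as *set determination*. With latent confounders, the equivalence class consists of *maximal ancestral graphs (MAGs)* and is described by a *partial ancestral graph (PAG)*. Each MAG in turn stands for infinitely many directed acyclic graphs (DAGs).

Malinsky and Spirtes [2] handled this setting by enumerating MAGs. Wang et al. [3,4] avoided the enumeration with the algorithm PAGcauses. Their main theorem [4, Theorem 4] says that it returns exactly the possible effects identifiable by adjustment. To certify a candidate adjustment set, they construct a MAG in five stages. They compare it with an auxiliary MAG taken from [5], and connect the two by single-edge changes that satisfy the criterion of Zhang and Spirtes [6]. A theorem on critical vertices [7] then shows that the candidate is valid in the constructed graph. We know of no other proof. The correctness of their refined algorithm PAGrules rests on the same argument.

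In this paper we obtain the MAG directly from a total order of the vertices. For DAGs, this idea goes back to the sink elimination of Dor and Tarsi [8]. For MAGs, the closest constructions are those of Zhang [9, Theorem 2] and Wang et al. [5], which make every edge $\circ\!\!\to$ directed. Our orders may also make such edges bi-directed, as set determination requires. Some structure of this kind is needed, since deciding whether arbitrary prescribed arrowheads can occur together is NP-hard [10]. We verify equivalence with the minimal collider paths of Zhao et al. [11], which Venkateswaran and Perković [12] also use to study orientations of a PAG. Our contributions are as follows.

1. We show that every *admissible* order yields a Markov equivalent MAG, and characterize the sets that can come last in such an order (Propositions 4 and 5).
2. We derive Theorems 1–4 of [4] in full, keeping their numbering. No result proved in [3,4] is used.
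3. We give a greedy test for the existence of a suitable block set (Theorem 5).

## 2. Preliminary

### 2.1. Graph notation

Graphs are finite and simple, and $\mathbf V$ is the set of observed vertices. Edges have the forms $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$, the last being a *circle edge*. The symbol $*$ stands for any mark. We write $A\Rightarrow B$ if $A\to B$ or $A\circ\!\!\to B$. A directed edge $A\to B$ *leaves* a set $\mathbf T$ if $A\in\mathbf T$ and $B\notin\mathbf T$. The subgraphs of $G$ induced by $\mathbf S$ and by its complement are $G[\mathbf S]$ and $G[-\mathbf S]$. A *circle component* is a maximal set of vertices connected by circle edges, possibly a singleton.

A path is *into* an endpoint if it has an arrowhead there. It is *possible directed* if no edge has an arrowhead at the end nearer the start. Directed paths define $\mathrm{Anc}$ and $\mathrm{De}$, and possible directed paths define $\mathrm{PossAn}$ and $\mathrm{PossDe}$. These relations are reflexive and transitive. Parents are denoted by $\mathrm{Pa}$.

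A non-endpoint of a path is a *collider* if both its marks on the path are arrowheads. In a *collider path* every non-endpoint is a collider, so single edges qualify. A collider path is *minimal* if no proper subsequence with the same endpoints is a collider path. A path is *open* given $\mathbf Z$ if its non-colliders are outside $\mathbf Z$ and its colliders are ancestors of $\mathbf Z$. Each vertex of an open path is an ancestor of an endpoint or of $\mathbf Z$. Two vertices are *separated* by $\mathbf Z$ if no path between them is open given $\mathbf Z$.

An undirected graph is *chordal* if it has no chordless cycle of length at least four. A vertex is *simplicial* if its neighbours form a clique. By Dirac's theorem [13], a chordal graph is complete or has two non-adjacent simplicial vertices. Hence it has a simplicial vertex outside any clique other than the whole vertex set.

### 2.2. Maximal ancestral graph and partial ancestral graph

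As in [4], there is no selection bias. A graph without circles is *ancestral* if $B*\!\!\to A$ implies that $A$ is not an ancestor of $B$. It is a MAG if, in addition, no two non-adjacent vertices are joined by an *inducing path*, that is, a collider path all of whose vertices are ancestors of an endpoint [14, Theorem 4.2].

A DAG $\mathcal D$ with latent vertices is *represented* by a MAG $\mathcal M$ on $\mathbf V$ if the following hold.

- Two vertices are adjacent in $\mathcal M$ exactly when they are joined in $\mathcal D$ by a path whose non-colliders are latent and whose colliders are ancestors of an endpoint. We call such a path a *lift* of the edge.
- An edge between $A$ and $B$ has an arrowhead at $A$ exactly when $A\notin\mathrm{Anc}(B,\mathcal D)$.

The two graphs then have the same ancestral and separation relations on $\mathbf V$. Every MAG represents its *canonical DAG*, in which each $A\leftrightarrow B$ is replaced by $A\leftarrow L_{AB}\to B$ with $L_{AB}$ latent [14, Secs. 4 and 6].

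MAGs with the same separations are *Markov equivalent*. A PAG $\mathcal P$ displays the marks shared by an equivalence class and has circles elsewhere. The members of the class, and the DAGs they represent, are *consistent* with $\mathcal P$.

**Proposition 1** (Zhao et al. [11]). *Two MAGs are Markov equivalent if and only if they have the same adjacencies and the same minimal collider paths.*

A *local structure* assigns an arrowhead or a tail to each circle at $X$. PAGcauses calls a subroutine of [5] that lists the local structures occurring in MAGs consistent with $\mathcal P$. For each of them, the subroutine applies orientation rules to obtain a *maximal local MAG* $\mathbb M$. The consistent MAGs with that local structure are *valid* to $\mathbb M$.

**Proposition 2** (Wang et al. [5, Theorem 1]). *The arrowheads and tails of $\mathbb M$ are exactly the marks shared by all valid MAGs. Moreover, $\mathbb M$ is* balanced*: if $A*\!\!\to B\circ\!\!-\!\!*\,C$ in $\mathbb M$, then $A*\!\!\to C$ in $\mathbb M$.*

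In particular, $\mathbb M$ has no circle at $X$.

### 2.3. Causal effect estimation

A set $\mathbf Z$ containing neither $X$ nor $Y$ is an *adjustment set* in a DAG if every compatible density satisfies

$$f(y\mid do(x))=\int f(y\mid x,\mathbf z)\,f(\mathbf z)\,d\mathbf z. \tag{1}$$

It is *observed* if $\mathbf Z\subseteq\mathbf V$. A *back-door path* is a path from $X$ to $Y$ that is into $X$.

**Proposition 3** (Pearl [15]; Shpitser et al. [16]; Lauritzen et al. [17]). *In a DAG, let $X,Y\notin\mathbf Z$.*

*(a) If $\mathbf Z\cap\mathrm{De}(X)=\emptyset$ and no back-door path is open given $\mathbf Z$, then $\mathbf Z$ is an adjustment set.*

*(b) If $\mathbf Z$ is an adjustment set, then $\mathbf Z\cap\mathrm{De}(X)\cap\mathrm{Anc}(Y)=\emptyset$ and no back-door path is open given $\mathbf Z$.*

*(c) $\mathbf Z$ separates $X$ and $Y$ if and only if it meets every path between them in the moral graph on $\mathrm{Anc}(\mathbf Z\cup\{X,Y\})$. That graph joins two vertices if they are adjacent or have a common child in this set.*

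## 3. Proposed proof

Sections 3.1 and 3.2 state the three characterizations of [4] and our two results on orders. Section 3.3 deduces the main theorem, and Sec. 3.4 compares the two arguments. The remaining proofs are in Sec. 3.5.

For a graph $G$ and a set $\mathbf W$ not containing $X$, let $\partial(\mathbf W,G)$ consist of the vertices outside $\mathbf W\cup\{X\}$ that are reached from $X$ by a collider path that is into $X$ and has all its non-endpoints in $\mathbf W$.

### 3.1. Adjustment sets in the DAGs of one MAG

Suppose $X\in\mathrm{Anc}(Y,\mathcal M)$. Let $\mathbf D(\mathcal M)$ consist of the vertices other than $X$ that are reached from $X$ by a collider path that is into $X$ and lies in $\mathrm{Anc}(Y,\mathcal M)$. This is the set $\text{D-SEP}(X,Y,\mathcal M_{\underset{\sim}{X}})$ of [4], because deleting the edges out of $X$ does not change $\mathrm{Anc}(\{X,Y\})$. By definition,

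$$\mathbf D(\mathcal M)\subseteq\mathrm{Anc}(Y,\mathcal M),\qquad \partial(\mathbf D(\mathcal M),\mathcal M)\cap\mathrm{Anc}(Y,\mathcal M)=\emptyset. \tag{2}$$

**Theorem 1.** *Let $\mathcal M$ be a MAG with $X\in\mathrm{Anc}(Y,\mathcal M)$. Some DAG represented by $\mathcal M$ has an observed adjustment set if and only if $\mathbf D(\mathcal M)\cap\mathrm{De}(X,\mathcal M)=\emptyset$. Moreover, $\mathbf D(\mathcal M)$ is an adjustment set in every such DAG.*

### 3.2. Adjustment sets in the MAGs of one PAG

Fix a maximal local MAG $\mathbb M$. Our construction is the following.

**Definition 1** (Admissible order). A total order $<$ on $\mathbf V$ is *admissible* if

1. $A<B$ whenever $A\to B$ in $\mathbb M$; and
2. for every $V$, the set $\{B<V: V\circ\!\!-\!\!*\,B\text{ in }\mathbb M\}$ is a clique.

The graph $\mathbb M_<$ replaces each circle by an arrowhead if it is at the later end of its edge, and by a tail otherwise.

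Thus circle edges become directed. An edge $A\circ\!\!\to B$ becomes $A\to B$ if $A<B$, and $A\leftrightarrow B$ otherwise. All directed edges of $\mathbb M_<$ point forward in the order.

**Proposition 4.** *For every admissible order, $\mathbb M_<$ is a MAG valid to $\mathbb M$.*

**Definition 2** (Bridged [5]). Let $\mathbf T$ and $\mathbf S$ be disjoint, and put $\mathcal F_V=\{S\in\mathbf S:V\circ\!\!-\!\!*\,S\text{ in }\mathbb M\}$ for $V\in\mathbf T$. Then $\mathbb M[\mathbf T]$ is *bridged relative to* $\mathbf S$ if every chordless path $\langle V_0,\dots,V_n\rangle$ of circle edges in $\mathbf T$ has an index $s$ with

$$\mathcal F_{V_0}\subseteq\dots\subseteq\mathcal F_{V_s}\supseteq\dots\supseteq\mathcal F_{V_n}.$$

**Proposition 5.** *Let $\mathbf T\subseteq\mathbf V$, and define $\mathcal F_V$ relative to $\mathbf V\setminus\mathbf T$. The following are equivalent.*

*(a) Some valid MAG has no directed edge leaving $\mathbf T$.*

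*(b) No directed edge of $\mathbb M$ leaves $\mathbf T$, each $\mathcal F_V$ with $V\in\mathbf T$ is a clique, and $\mathbb M[\mathbf T]$ is bridged relative to $\mathbf V\setminus\mathbf T$.*

*(c) Some admissible order puts $\mathbf T$ last and has $A<B$ whenever $A\Rightarrow B$ with $A,B\notin\mathbf T$.*

We now turn to the conditions tested by PAGcauses. As in [4, Sec. 3.2], the rest of this subsection assumes $Y\in\mathrm{PossDe}(X,\mathbb M)$, since otherwise the effect is null in every valid MAG.

**Definition 3** (Potential adjustment set and block set [4]). Put $\bar{\mathbf W}=\partial(\mathbf W,\mathbb M)\cap\mathrm{PossAn}(Y,\mathbb M)$. The set $\mathbf W$ is a *potential adjustment set* if, in $\mathbb M$:

- (P1) each $V\in\mathbf W$ is reached from $X$ by a collider path into $X$ with non-endpoints in $\mathbf W$, and has a possible directed path to $Y$ avoiding $\bar{\mathbf W}$;
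- (P2) $\mathbf W\cap\mathrm{PossDe}(X,\mathbb M)=\emptyset$;
- (P3) $\bar{\mathbf W}\cap\mathrm{Anc}(\mathbf W\cup\{Y\},\mathbb M)=\emptyset$.

Write $\mathbf B=\mathrm{PossDe}(\bar{\mathbf W},\mathbb M)\setminus\bar{\mathbf W}$. A *block set* is a set $\mathbf S$ with

$$\mathrm{Anc}(\mathbf W\cup\{Y\},\mathbb M)\cap\mathbf B\ \subseteq\ \mathbf S\ \subseteq\ \mathrm{PossAn}(\mathbf W\cup\{Y\},\mathbb M)\cap\mathbf B.$$

We call it *successful* if, for $\mathbf T=\mathrm{PossDe}(\bar{\mathbf W},\mathbb M[-\mathbf S])$:

- (C1) $\mathbf T\cap\mathrm{Pa}(\mathbf S,\mathbb M)=\emptyset$;
- (C2) $\{S\in\mathbf S:V\circ\!\!-\!\!*\,S\}$ is a clique for every $V\in\bar{\mathbf W}$;
- (C3) $\mathbb M[\mathbf T]$ is bridged relative to $\mathbf S$.

**Remark 1.** If an edge between $A\in\mathbf T$ and $B\notin\mathbf T$ has no arrowhead at $A$, then $B\in\mathbf S$. Hence $\mathcal F_V$ is the same relative to $\mathbf S$ as relative to $\mathbf V\setminus\mathbf T$. Conditions (C1)–(C3) are therefore Proposition 5(b), except that (C2) asks for cliques only on $\bar{\mathbf W}\subseteq\mathbf T$.

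**Theorem 2.** *If a potential adjustment set $\mathbf W$ has a successful block set, then $\mathbf W$ is an adjustment set in a DAG represented by a MAG valid to $\mathbb M$.*

**Theorem 3.** *Let $\mathcal M$ be valid to $\mathbb M$, and suppose that some DAG it represents has an observed adjustment set. Then $\mathbf D(\mathcal M)$ is a potential adjustment set and has a successful block set.*

### 3.3. The main theorem on set determination

**Algorithm 1** (PAGcauses [4]).

1. If $X\notin\mathrm{PossAn}(Y,\mathcal P)$, return the null effect $f(y)$.
2. If the generalized back-door criterion [18] supplies a set for $\mathcal P$, return the effect (1) for that set.
3. Otherwise consider each maximal local MAG $\mathbb M$. If $Y\notin\mathrm{PossDe}(X,\mathbb M)$, record the null effect. If $Y\in\mathrm{PossDe}(X,\mathbb M)$, record the effect (1) for each potential adjustment set that has a successful block set. Return all recorded effects.

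Let $\widehat{\mathrm{CE}}(\mathcal P)$ be the output. Let $\mathrm{CE}(\mathcal P)$ be the set of effects in the DAGs consistent with $\mathcal P$ that have an observed adjustment set. The trivial case $X\notin\mathrm{Anc}(Y)$ is settled in the text of [4] (Remark 1 and Sec. 3.2) rather than in the loop of its pseudocode. We have written it into Step 3, and we count the null effect of such a DAG in $\mathrm{CE}(\mathcal P)$ as well.

**Theorem 4.** $\mathrm{CE}(\mathcal P)=\widehat{\mathrm{CE}}(\mathcal P)$.

**Proof.** In Step 1, every consistent DAG has the null effect. A set supplied in Step 2 is an adjustment set in every consistent DAG [18]. In both cases the two sides are the same singleton.

In Step 3, every consistent MAG is valid to one of the graphs $\mathbb M$. If $Y\notin\mathrm{PossDe}(X,\mathbb M)$, this $\mathbb M$ contributes the null effect to both sides. Otherwise $X$ is an ancestor of $Y$ in every valid MAG, by Lemma 2(d) below. Theorem 2 shows that each recorded effect belongs to $\mathrm{CE}(\mathcal P)$. Conversely, suppose that a DAG represented by a valid $\mathcal M$ has an observed adjustment set. Its effect is given by adjusting for $\mathbf D(\mathcal M)$ by Theorem 1, and is recorded by Theorem 3. □

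### 3.4. Comparison with the original proof

| Task | Proof in [4] | Proof here |
|---|---|---|
| Pass from a MAG to its DAGs | Facts 1–5 and an induction | Lemma 1 and the moral graph |
| Find an orientation | The five stages of Algorithm 3; Lemmas 3–6 and 7(A) | Repeated choice of a simplicial vertex |
| Prove that it is a valid MAG | Lemma 7(B): an auxiliary MAG from [5], then edge changes, each checked against three conditions from [6] | One shortcut lemma, applied twice |
| Prove that $\mathbf W$ is an adjustment set | Lemma 9, critical vertices [7], and comparison with D-SEP | Lemma 1: take the first vertex outside $\mathbf W$ on an open path |

Propositions 1 and 2 are also external inputs in [4]. That proof imports three further facts from [5]: closure under the individual orientation rules, chordality, and a construction of a valid MAG. We assume none of them, and we do not use [6] or [7].

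### 3.5. Proof

#### 3.5.1. Proof of Theorem 1

**Lemma 1.** *Let $\mathcal M$ be a MAG and let $X\notin\mathbf W$.*

*(a) If a path from $X$ to $U\notin\mathbf W$ is into $X$ and open given $\mathbf W$, then $\partial(\mathbf W,\mathcal M)$ meets $\mathrm{Anc}(\mathbf W\cup\{X,U\},\mathcal M)$.*

*(b) Suppose that $X\in\mathrm{Anc}(Y,\mathcal M)$, that $\mathbf W$ avoids $\mathrm{De}(X,\mathcal M)$, and that $\partial(\mathbf W,\mathcal M)$ avoids $\mathrm{Anc}(\mathbf W\cup\{Y\},\mathcal M)$. Then $\mathbf W$ is an adjustment set in the canonical DAG of $\mathcal M$.*

**Proof.** (a) Take the first vertex after $X$ that is outside $\mathbf W$. The vertices between $X$ and it lie in $\mathbf W$, so they are colliders. This vertex therefore belongs to both sets.

(b) An open back-door path in the canonical DAG would give one in $\mathcal M$, which (a) excludes. Apply Proposition 3(a). □

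**Proof of Theorem 1.** Write $\mathbf D=\mathbf D(\mathcal M)$. The "if" statement follows from (2) and Lemma 1(b). For the rest, let $\mathcal D$ be any represented DAG with an observed adjustment set $\mathbf Z$. We use the following observation.

> (∗) If a walk from $X$ to $Y$ in $\mathcal D$ uses no edge out of $X$, and all its colliders are ancestors of $Y$, then it has a non-collider in $\mathbf Z$.

To see this, delete the edges out of $X$. In the resulting DAG, $\mathbf Z$ separates $X$ and $Y$ by Proposition 3(b), and the walk lies in $\mathrm{Anc}(\{X,Y\})$. Skipping its colliders connects $X$ to $Y$ in the moral graph, so Proposition 3(c) gives (∗).

*The set $\mathbf D$ contains no descendant of $X$.* First note that a lift of an edge $A\leftarrow\!\!*\,B$ is into $A$. Otherwise, following the lift from $A$ to its first collider or to its end would make $A$ an ancestor of $B$.

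Now suppose $V\in\mathbf D\cap\mathrm{De}(X,\mathcal M)$. Lift each edge of a collider path witnessing $V\in\mathbf D$, and append a directed path from $V$ to $Y$. The resulting walk is into $X$, and its colliders are ancestors of $Y$. Its observed non-colliders all lie on the appended path, so they are proper descendants of $X$ and ancestors of $Y$. None of them is $X$, so the walk uses no edge out of $X$. None is in $\mathbf Z$, by Proposition 3(b). This contradicts (∗).

*No back-door path of $\mathcal D$ is open given $\mathbf D$.* Such a path would lie in $\mathrm{Anc}(Y,\mathcal D)$, so by (∗) it would have a non-collider $U\in\mathbf Z$. Then $U\notin\mathbf D$, and $U$ is not a descendant of $X$ by Proposition 3(b). The segment from $X$ to $U$ is open given $\mathbf D$, so $\mathcal M$ also has a path from $X$ to $U$ open given $\mathbf D$. That path lies in $\mathrm{Anc}(\mathbf D\cup\{X,U\},\mathcal M)$, which contains no child of $X$, and so it is into $X$. Lemma 1(a) now contradicts (2).

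By Proposition 3(a), $\mathbf D$ is an adjustment set in $\mathcal D$. □

#### 3.5.2. Proof of Proposition 4

We begin with elementary properties of $\mathbb M$. Versions of them are familiar from [4,9,18].

**Lemma 2.**

*(a) Every minimal collider path of a valid MAG is a collider path of $\mathbb M$. In particular, this holds for $A*\!\!\to B\leftarrow\!\!*\,C$ with $A,C$ non-adjacent.*

*(b) If $A\Rightarrow B\circ\!\!-\!\!*\,C$ in $\mathbb M$, then $A\Rightarrow C$.*

*(c) If $B*\!\!\to A$ in $\mathbb M$, there is no possible directed path from $A$ to $B$. Consequently, all edges within a circle component are circle edges. Also, if $A\leftarrow\!\!*\,B\circ\!\!-\!\!\circ\,C$ and $A,C$ are adjacent, then $A\leftarrow\!\!*\,C$.*

*(d) A shortest possible directed path between two vertices of an induced subgraph of $\mathbb M$ consists of circle edges followed by $\Rightarrow$ edges. For every valid $\mathcal M$, we have $\mathrm{PossDe}(X,\mathbb M)=\mathrm{De}(X,\mathbb M)=\mathrm{De}(X,\mathcal M)$.*

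**Proof.** (a) This follows from Propositions 1 and 2.

(b) Balance gives $A*\!\!\to C$. Suppose $A\leftrightarrow C$. If $A\circ\!\!\to B$, balance gives $C*\!\!\to B$, contradicting the circle at $B$. If $A\to B$, a valid MAG with $B\to C$ would not be ancestral.

(c) Take a shortest counterexample $\langle V_0=A,\dots,V_n=B\rangle$, so that $n\ge2$. It is not directed in $\mathbb M$, because valid MAGs are ancestral. Let $i$ be the first index with $V_i\circ\!\!-\!\!*\,V_{i+1}$. If $i=0$, balance gives $B*\!\!\to V_1$. If $i>0$, (b) gives $V_{i-1}\Rightarrow V_{i+1}$. Both cases yield a shorter counterexample.

(d) By (b), an edge that follows a $\Rightarrow$ edge on a shortest path is directed. Since $X$ has no circles, a shortest possible directed path from $X$ is directed throughout. □

Fix an admissible order and put $H=\mathbb M_<$. **The graph $H$ is ancestral.** Indeed, suppose that $B*\!\!\to A$ in $H$ and $A$ is an ancestor of $B$. Then $A<B$, so the arrowhead at $A$ is already in $\mathbb M$. This contradicts Lemma 2(c).

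The next lemma is the central step. Its backward scan is the usual way of locating a discriminating path [11,19].

**Lemma 3** (Shortcut). *Let $\langle V_0,\dots,V_i\rangle$, $i\ge1$, be a collider path of $H$. Let $C$ be a vertex off the path with $V_i\circ\!\!-\!\!*\,C$ in $\mathbb M$ and $V_{i-1}*\!\!\to C$ in $H$. Suppose that every non-endpoint $V_l<C$ is already a collider of the path in $\mathbb M$. Then, for some $l<i$, $\langle V_0,\dots,V_l,C\rangle$ is a collider path of $H$ into $C$.*

**Proof.** Suppose not. Then, for $l<i$, an edge $V_l*\!\!\to C$ in $H$ is possible only if $l>0$ and the edge is $V_l\to C$. Let $j$ be least such that $V_j,\dots,V_{i-1}$ are all parents of $C$ in $H$, so that $1\le j\le i-1$. These vertices precede $C$ and are therefore colliders of the path in $\mathbb M$.

The vertex $V_{j-1}$ is not adjacent to $C$. Otherwise $V_{j-1}*\!\!\to V_j\to C$ would force $V_{j-1}*\!\!\to C$ in the ancestral graph $H$, making $V_{j-1}$ another parent.

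Choose a valid MAG $\mathcal M$ with $V_i\leftarrow\!\!*\,C$. If $V_{i-1}\leftarrow\!\!*\,C$ in $\mathcal M$, then $\langle V_{j-1},\dots,V_{i-1},C\rangle$ is a collider path of $\mathcal M$. Otherwise $V_{i-1}\to C*\!\!\to V_i$ forces $V_{i-1}*\!\!\to V_i$, and $\langle V_{j-1},\dots,V_i,C\rangle$ is a collider path of $\mathcal M$.

In either case, pass to a subsequence that is a minimal collider path from $V_{j-1}$ to $C$. It has a non-endpoint, and it is a collider path of $\mathbb M$ by Lemma 2(a). Thus $V_m\leftarrow\!\!*\,C$ in $\mathbb M$ for some $j\le m\le i$. But $V_m\to C$ in $H$ when $m<i$, and $V_i\circ\!\!-\!\!*\,C$ in $\mathbb M$. This is a contradiction. □

**Proof of Proposition 4.**

*Step 1: every minimal collider path $p=\langle V_0,\dots,V_n\rangle$ of $H$ is a collider path of $\mathbb M$.* Otherwise, among the non-endpoints that are not colliders in $\mathbb M$, let $V_i$ be least under $<$. In $\mathbb M$, each of its two marks on $p$ is a circle or an arrowhead.

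If only one is a circle, reverse $p$ if necessary so that $V_{i-1}*\!\!\to V_i\circ\!\!-\!\!*\,V_{i+1}$. Balance gives $V_{i-1}*\!\!\to V_{i+1}$. If both are circles, both neighbours precede $V_i$, so they are adjacent by admissibility. Reverse $p$ if necessary so that $V_{i-1}*\!\!\to V_{i+1}$ in $H$.

In either case $V_{i+1}<V_i$, so the choice of $V_i$ lets us apply Lemma 3 with $C=V_{i+1}$. The shortcut, followed by the rest of $p$, is a collider path that omits $V_i$. This contradicts minimality.

*Step 2: $H$ is a MAG.* Suppose that $H$ has an inducing path between non-adjacent vertices $A$ and $B$. Let $\delta(Q)$ be the length of a shortest directed path in $H$ from $Q$ to $\{A,B\}$. Following a standard extremal argument (cf. [19]), choose such an inducing path $p$ with the least sum of $\delta$ over its non-endpoints. Then $p$ is a minimal collider path, so by Step 1 it is a collider path of $\mathbb M$.

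Let $Q$ be a non-endpoint of $p$, and let $Q=Q_0\to Q_1\to\dots\to Q_r$ realize $\delta(Q)$. Suppose that $Q\circ\!\!-\!\!*\,Q_1$ in $\mathbb M$. By balance, both neighbours of $Q$ on $p$ have edges into $Q_1$. View $p$ as two halves ending at $Q$, and use Lemma 3 with $C=Q_1$ as follows.

- If $Q_1$ is off $p$, apply the lemma to both halves and join the results at $Q_1$.
- If $Q_1$ is on $p$, apply it to the half not containing $Q_1$, and continue from $Q_1$ along $p$ away from $Q$.

We obtain an inducing path between $A$ and $B$ that omits $Q$ and has no new vertex except possibly $Q_1$. Its sum is smaller, which is impossible.

Hence $Q_0\to Q_1$ in $\mathbb M$. If $Q_{k-1}\to Q_k\circ\!\!-\!\!*\,Q_{k+1}$ in $\mathbb M$, then Lemma 2(b) and $Q_{k-1}<Q_{k+1}$ give $Q_{k-1}\to Q_{k+1}$ in $H$, which shortens the directed path. So the whole directed path is directed in $\mathbb M$. As $Q$ was arbitrary, $p$ is an inducing path in every valid MAG, a contradiction.

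*Step 3: $H$ is valid.* Let $\mathcal M$ be valid. By Step 1 and Lemma 2(a), a minimal collider path of either $H$ or $\mathcal M$ is a collider path of both. It is also minimal in both, since a proper subsequence that is minimal in the other graph would again be a collider path of both. Proposition 1 gives Markov equivalence, and $H$ retains the marks of $\mathbb M$ at $X$. □

#### 3.5.3. Proof of Proposition 5

**(c) implies (a).** Take $\mathbb M_<$ and apply Proposition 4.

**(a) implies (b).** Let $\mathcal M$ be the MAG in (a). It contains every directed edge of $\mathbb M$, so none of these leaves $\mathbf T$. Each $S\in\mathcal F_V$ satisfies $S*\!\!\to V$ in $\mathcal M$, so $\mathcal F_V$ is a clique by Lemma 2(a).

Let $\langle V_0,\dots,V_n\rangle$ be a chordless circle path in $\mathbf T$, and suppose that $S\in\mathcal F_{V_i}\setminus\mathcal F_{V_{i+1}}$. An edge of $\mathbb M$ between $S$ and $V_{i+1}$ could have neither a circle nor a tail at $V_{i+1}$. Nor could it have an arrowhead there, since balance would give $S*\!\!\to V_i$ in $\mathbb M$. Thus $S$ and $V_{i+1}$ are non-adjacent. By Lemma 2(a), the path $\langle S,V_i,\dots,V_n\rangle$ has no collider in $\mathcal M$. Hence $V_i\to\dots\to V_n$ in $\mathcal M$.

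Symmetrically, $\mathcal F_{V_{j+1}}\not\subseteq\mathcal F_{V_j}$ forces $V_{j+1}\to V_j$, so it cannot occur for $j\ge i$. In Definition 2 we may therefore take $s$ to be the first $i$ with $\mathcal F_{V_i}\not\subseteq\mathcal F_{V_{i+1}}$, or $s=n$ if there is none.

**(b) implies (c).** We fill the order from the last position backwards. Split the unplaced vertices into two sets $\mathbf U$ and $\mathbf R$. While part of $\mathbf T$ is unplaced, let $\mathbf U$ be that part and $\mathbf R=\mathbf V\setminus\mathbf T$. Afterwards, let $\mathbf U$ contain all unplaced vertices and let $\mathbf R=\emptyset$.

Some circle component $\mathbf K$ of $\mathbb M[\mathbf U]$ has no $\Rightarrow$ edge to a vertex of $\mathbf U$. Otherwise, following such edges from component to component would close a cycle forbidden by Lemma 2(c). Form an undirected graph $G$ on $\mathbf K\cup\mathbf R$ by joining $A\in\mathbf K$ to $B$ whenever $A\circ\!\!-\!\!*\,B$, and joining all pairs in $\mathbf R$.

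We claim that $G$ is chordal. Consider a chordless cycle of length at least four.

- Suppose it lies in $\mathbf K$. Then it is a chordless cycle of circle edges in $\mathbb M$, by Lemma 2(c). A valid MAG has no directed cycle, so it has a collider on this cycle. This contradicts Lemma 2(a).
- Suppose it meets the clique $\mathbf R$. It does so in one vertex or in two consecutive vertices. The remainder is a chordless circle path $\langle V_0,\dots,V_n\rangle$ in $\mathbf T$, with $n\ge1$, $\mathcal F_{V_0}\not\subseteq\mathcal F_{V_1}$ and $\mathcal F_{V_n}\not\subseteq\mathcal F_{V_{n-1}}$. Definition 2 would require both $s=0$ and $s=n$.

By Dirac's theorem, $G$ has a simplicial vertex $V\in\mathbf K$. Its neighbours in $G$ are exactly the unplaced vertices $B$ with $V\circ\!\!-\!\!*\,B$. They form a clique in $\mathbb M$ too, because those in $\mathbf R$ lie in the clique $\mathcal F_V$. Moreover, $V$ has no $\Rightarrow$ edge to $\mathbf U$ and no directed edge to $\mathbf R$. Put $V$ in the last free position and repeat. The resulting order satisfies (c). □

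#### 3.5.4. Proof of Theorem 2

Let $\mathbf S$ be a successful block set, with $\mathbf T$ as in Definition 3. A vertex of $\mathbf T\cap\mathrm{Anc}(\mathbf W\cup\{Y\},\mathbb M)$ would be outside $\bar{\mathbf W}$ by (P3), and hence in $\mathbf S$. This is impossible. Since $X\in\mathrm{Anc}(Y,\mathbb M)$ by Lemma 2(d),

$$\mathbf T\cap(\mathbf W\cup\{X,Y\})=\emptyset. \tag{3}$$

Also, (P1) gives $\mathrm{PossAn}(\mathbf W\cup\{Y\},\mathbb M)=\mathrm{PossAn}(Y,\mathbb M)$.

*Step 1: $\mathcal F_V$ is a clique for every $V\in\mathbf T$.* Assume $\mathcal F_V\neq\emptyset$. Since $\mathcal F_V\subseteq\mathbf S$, the vertex $V$ is a possible ancestor of $Y$. Take a shortest possible directed path $\langle V_0,\dots,V_n=V\rangle$ from $\bar{\mathbf W}$ to $V$ in $\mathbb M[-\mathbf S]$. By (C2), it suffices to show $\mathcal F_V\subseteq\mathcal F_{V_0}$.

By Lemma 2(c,d), the path is a chordless circle path up to some $V_m$ and consists of $\Rightarrow$ edges afterwards. If $V_k\Rightarrow V_{k+1}$ and $S\in\mathcal F_{V_{k+1}}$, then $V_k\Rightarrow S$ by Lemma 2(b), and so $S\in\mathcal F_{V_k}$ by (C1). Thus $\mathcal F_V\subseteq\mathcal F_{V_m}$, and we may assume $m\ge1$.

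Let $U\leftarrow\!\!*\,V_0$ be the last edge of a path witnessing $V_0\in\partial(\mathbf W,\mathbb M)$. Then $U\notin\mathbf T$ by (3). If $U$ were adjacent to $V_1$, Lemma 2(c) would give $U\leftarrow\!\!*\,V_1$. This would put $V_1$ in $\bar{\mathbf W}$, contrary to the choice of a shortest path. So $U$ and $V_1$ are non-adjacent. The mark at $V_0$ on its edge to $U$ is then not an arrowhead, by balance, and not a tail, by Remark 1. Hence $U\in\mathcal F_{V_0}\setminus\mathcal F_{V_1}$. Condition (C3) must hold for $\langle V_0,\dots,V_m\rangle$ with $s=0$, which gives $\mathcal F_{V_m}\subseteq\mathcal F_{V_0}$.

*Step 2: $\mathbf W$ is an adjustment set.* By Step 1 and Remark 1, there is an order as in Proposition 5(c). Let $\mathcal M=\mathbb M_<$, which is valid by Proposition 4. Since $\mathbf T$ comes last, (3) shows that $\mathbf A=\mathrm{Anc}(\mathbf W\cup\{Y\},\mathcal M)$ avoids $\mathbf T$. By (P2) and Lemma 1(b), it remains to show that $\partial(\mathbf W,\mathcal M)$ avoids $\mathbf A$.

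Suppose that $V$ lies in both, with witnessing path

$$X=W_0\leftrightarrow\dots\leftrightarrow W_k\leftarrow\!\!*\,V,\qquad k\ge0.$$

This path avoids $\mathbf T$. Outside $\mathbf T$, the order creates arrowheads only on circle edges, and these become directed. So either all displayed arrowheads are in $\mathbb M$, or $k\ge1$ and the only missing one comes from $W_k\circ\!\!-\!\!\circ\,V$. In the latter case, $W_{k-1}$ is adjacent to $V$ by balance, and $W_{k-1}\leftarrow\!\!*\,V$ in $\mathbb M$ by Lemma 2(c).

In both cases $V\in\partial(\mathbf W,\mathbb M)$. Since $\mathbf A\subseteq\mathrm{PossAn}(Y,\mathbb M)$, we get $V\in\bar{\mathbf W}\subseteq\mathbf T$, a contradiction. □

#### 3.5.5. Proof of Theorem 3

We use the same choice of block set as [4].

**Lemma 4.** *Let $\mathcal M$ be valid, and suppose that $\mathbf A=\mathrm{Anc}(\mathbf W\cup\{Y\},\mathcal M)$ avoids $\bar{\mathbf W}$. Then $\mathbf S=\mathbf A\cap\mathrm{PossDe}(\bar{\mathbf W},\mathbb M)$ is a successful block set.*

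**Proof.** The set $\mathbf A$ lies between the ancestors and the possible ancestors of $\mathbf W\cup\{Y\}$ in $\mathbb M$, so $\mathbf S$ is a block set. The corresponding $\mathbf T$ avoids $\mathbf A$. A directed edge of $\mathcal M$ leaving $\mathbf T$ would end in $\mathbf S\subseteq\mathbf A$, and hence start in $\mathbf A$. So there is no such edge, and Proposition 5 with Remark 1 gives (C1)–(C3). □

**Proof of Theorem 3.** Put $\mathbf W=\mathbf D(\mathcal M)$ and $\mathbf A=\mathrm{Anc}(Y,\mathcal M)=\mathrm{Anc}(\mathbf W\cup\{Y\},\mathcal M)$. Theorem 1 and Lemma 2(d) give (P2). Since $\bar{\mathbf W}\subseteq\partial(\mathbf W,\mathcal M)$, (2) shows that $\bar{\mathbf W}$ avoids $\mathbf A$. This gives (P3), and Lemma 4 gives a successful block set.

For (P1), let $V\in\mathbf W$. A directed path from $V$ to $Y$ in $\mathcal M$ is possible directed in $\mathbb M$ and avoids $\bar{\mathbf W}$. Next, reduce a collider path witnessing $V\in\mathbf D(\mathcal M)$ to a minimal one. By Lemma 2(a), the result is a collider path of $\mathbb M$, and its vertices other than $X$ lie in $\mathbf W$. By (P2), it is into $X$. □

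## 4. Refined test without block sets

Wang et al. [4, Sec. 4] avoid enumerating block sets by means of an additional orientation rule. Admissible orders give a direct alternative, modelled on the procedure of Dor and Tarsi [8].

**Algorithm 2.** Start from $\mathbb M$. While possible, delete a vertex $V\notin\mathbf W\cup\{Y\}$ such that, in the remaining graph, there is no edge $V\to B$ and $\{B:V\circ\!\!-\!\!*\,B\}$ is a clique. Accept if all of $\bar{\mathbf W}$ has been deleted.

**Theorem 5.** *Let $Y\in\mathrm{PossDe}(X,\mathbb M)$ and let $\mathbf W$ be a potential adjustment set. Whatever choices it makes, Algorithm 2 accepts if and only if $\mathbf W$ has a successful block set. It can be run in $\mathcal O(d^3)$ time, where $d=|\mathbf V|$.*

**Proof.** Given a successful block set, Sec. 3.5.4 provides an admissible order ending in a set $\mathbf T\supseteq\bar{\mathbf W}$ that avoids $\mathbf W\cup\{Y\}$. While a vertex of $\mathbf T$ remains, the latest remaining vertex can be deleted. So the algorithm accepts.

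Conversely, suppose that it accepts. An admissible order exists by Proposition 5 with $\mathbf T=\emptyset$. Restrict it to the surviving vertices, and append the deleted vertices in reverse order of deletion. The new order $<$ is admissible. In the valid MAG $\mathbb M_<$, no deleted vertex is an ancestor of $\mathbf W\cup\{Y\}$, so Lemma 4 applies.

For the running time, keep two counts for each $V$: its remaining children, and the non-adjacent pairs among the remaining $B$ with $V\circ\!\!-\!\!*\,B$. Initialization takes $\mathcal O(d^3)$ time, and each deletion takes $\mathcal O(d^2)$. □

## 5. Conclusion

The correctness of PAGcauses comes down to placing a set of vertices last in an admissible order. The bridged condition makes an auxiliary graph chordal, Dirac's theorem supplies the order, and the shortcut lemma shows that the order defines a Markov equivalent MAG. Propositions 4 and 5 use only that $\mathbb M$ is balanced and displays the marks shared by a family of equivalent MAGs. They may therefore help with other kinds of background knowledge that preserve balance. Extending them to selection bias, where undirected edges appear, is left for future work.
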